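# Convex and Minimax Optimal Variational Inference for High Dimensional Regression with Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction theorems for variational Bayes (VB) in sparse regression usually describe the global optimum of a nonconvex objective, which the algorithms are not known to reach. We show that this difficulty can be removed. For Gaussian scale mixture priors and the conjugate approximation with unrestricted covariance, we determine exactly when the objective is convex for all standardized designs and all responses. The condition is strictly weaker than log-concavity. It is met by an explicit shrinkage prior whose variational posterior contracts at the minimax rate $\sqrt{s\log(p/s)/n}$, with no assumption on the sizes of the coefficients. Closed-form coordinate updates converge to this variational posterior from every starting point. The choice of objective matters: for the ordinary mean-field approximation, the best risk compatible with convexity is exactly $(\frac14+o(1))\sigma^2s\log^2(p/s)/n$ under orthogonal design.

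## 1 INTRODUCTION

Variational inference replaces posterior sampling by optimization. In sparse linear regression, the variational optimum contracts at a nearly minimax rate under spike-and-slab priors (Ray and Szabó, 2022) and under Student-$t$ shrinkage priors (Bai, Song and Cheng, 2020). Both objectives are nonconvex, so these theorems need not describe what is computed. Bai et al. (2020) also point out a second gap. Their theory concerns the Kullback–Leibler (KL) divergence for the coefficients alone, while their algorithm minimizes a joint divergence that includes the latent scales.

Results about algorithms include selection consistency (Huang et al., 2016; Ormerod et al., 2017) and local stability (Pati, 2026). Recent contraction bounds cover a computed solution on the assumption that its optimization error is small (Huang et al., 2026; Li et al., 2026).

Convexity would make such an assumption unnecessary, and it is available for log-concave priors (Challis and Barber, 2013; Arnese and Lacker, 2024). The closest work to ours is that of Seeger and Nickisch (2011). They show that the standard variational objective for scale mixtures is convex for all designs if and only if the prior is log-concave. But the Laplace prior, the usual log-concave choice, gives a poorly concentrated posterior (Castillo et al., 2015). It may therefore seem that convexity excludes optimal contraction.

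We show that it does not. Once the columns of the design are standardized, the Gaussian entropy in the objective has enough curvature to offset a prior spike of order $1/|\beta_j|$. We compute the available curvature exactly and construct a prior that uses it. To our knowledge, this gives the first VB procedure for sparse regression that is convex for all data and contracts at the minimax rate.

We also compare the joint and marginal divergences. The joint objective implemented by Bai et al. (2020) has polynomially suboptimal risk for every scale mixture prior. The marginal objective over all product distributions can be convex only at the cost of an extra logarithm. The joint objective with independent coefficients and scales avoids both losses.

## 2 PRELIMINARIES

### 2.1 High-dimensional Regression

We observe
$$Y=X\beta^0+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),$$
where $X$ is a fixed $n\times p$ matrix and $\sigma$ is known. The support $\xi$ of $\beta^0$ has at most $s$ elements, with $1\le s\le p$. We write $\|\cdot\|$ for the Euclidean norm and $C$ for absolute constants.

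**Condition 2.1** Every column satisfies $\|X_j\|^2\le n$.

**Condition 2.2** For some $\lambda_0>0$ and some integer $\bar p\ge1+576s/\lambda_0$, we have $\|Xu\|^2\ge n\lambda_0\|u\|^2$ whenever $u$ has at most $\bar p$ nonzero entries.

**Remark:** These are the design conditions of Bai et al. (2020), except that $\bar p/s$ need not diverge. Their bound on $\max_j|\beta_j^0|$ is not needed. The two conditions imply $\lambda_0\le1$. Our computational results use only Condition 2.1.

We work in the standardized variables
$$y=Y/\sigma,\qquad A=X/\sqrt n,\qquad \theta=\sqrt n\,\beta/\sigma .$$
Thus $y=A\theta^0+\epsilon$, and the columns $A_j$ have norm at most one.

### 2.2 Shrinkage Priors and Variational Inference

**Prior Distribution.** Independently over $j$, let $\theta_j\mid\lambda_j\sim\mathcal N(0,1/\lambda_j)$ and $\lambda_j\sim\nu$. Write the marginal density as $\pi(\theta_j)=e^{-g(\theta_j^2)}$, and set
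$$w(t)=2g'(t)=\mathbb E[\lambda_j\mid\theta_j^2=t].$$
We call the mixture *regular* if $\pi(0)$ and $w(0)$ are finite and $w(t)\to0$ as $t\to\infty$. Then $w'(t)=-\frac12\mathrm{Var}(\lambda_j\mid\theta_j^2=t)<0$. So $w$ has a smooth inverse $t(w)$ on $(0,w(0))$, and we define
$$Z(w)=w^2t(w)-w,\qquad \kappa(w)=-Z'(w).$$

**Variational Inference.** Up to a constant, the negative evidence lower bound is
$$\Omega(q)=\tfrac12\mathbb E_q\|y-A\theta\|^2+\mathrm{KL}(q\,\|\,\pi).$$
We distinguish three versions.

- *Mean-field VB* uses the marginal divergence for $\theta$, with $q$ ranging over all product distributions.
- *Tied VB* uses the joint divergence for $(\theta,\lambda)$, with independent pairs satisfying $q(\theta_j\mid\lambda_j)=\mathcal N(\mu_j,1/\lambda_j)$. This is the version implemented by Bai et al. (2020).
- *Conjugate VB* uses the joint divergence with $q=q(\theta)q(\lambda)$, where $q(\theta)$ is any density on $\mathbb R^p$ with finite second moments (Bishop and Tipping, 2000; Neville et al., 2014).

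Our main subject is conjugate VB, which has a known reduction to $p$ variables (Palmer et al., 2006). Put $w_j=\mathbb E_q\lambda_j$, $\gamma_j=1/w_j$ and $\Gamma=\mathrm{diag}(\gamma)$. The optimal $q(\theta)$ is $\mathcal N(m,\Sigma)$, where
$$\Sigma=(A^TA+\Gamma^{-1})^{-1},\qquad m=\Sigma A^Ty.\tag{1}$$
It remains to minimize, over $\gamma\in\mathcal D=(1/w(0),\infty)^p$,
$$F(\gamma)=\tfrac12y^TV^{-1}y+\tfrac12\log\det V+\sum_jf(\gamma_j),\tag{2}$$
where $V=I+A\Gamma A^T$ and $f'(\gamma)=\frac12Z(1/\gamma)$. Appendix B gives the derivation.

## 3 THEORETICAL RESULTS

Our first theorem identifies the priors that make (2) convex. Let
$$\psi(x)=\begin{cases}x/4,&0\le x\le1,\\ x^2/(1+x)^2,&x\ge1.\end{cases}$$

**Theorem 3.1** *Fix a regular scale mixture prior. The function $F$ is convex on $\mathcal D$ for all $n$, $p$, $Y$ and all $X$ satisfying Condition 2.1 if and only if*
$$\kappa(w)\ge\psi(1/w)\qquad\text{for all }0<w<w(0).\tag{3}$$

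**Remark:** The squared score of the prior is $w^2t$, so log-concavity is equivalent to $\kappa\ge1$. This is the criterion of Seeger and Nickisch (2011), who place no bound on the column norms. For large $w$, which corresponds to small coefficients, (3) asks only for $\kappa\ge1/(4w)$. Student-$t$ priors fail (3), because their $\kappa$ is negative for small $w$.

We now define a prior that satisfies (3). Given $\tau$ and $b$, let $T=\tau^2\theta_j^2+b$ and
$$\pi(\theta_j)\ \propto\ \frac{1}{\sqrt T}\,\cdot\,\bigl(1+\sqrt{1+T}\bigr)e^{-\sqrt{1+T}}\,\cdot\,\Bigl\{\frac{(1+T)^{1+T}}{T^T}\Bigr\}^{1/\tau^2}.\tag{4}$$
The first factor is a Student-$t$ kernel with zero degrees of freedom, familiar from sparse Bayesian learning (Tipping, 2001; Wipf et al., 2011). The second supplies exponential tails. The third supplies the small curvature that (3) requires near the origin.

**Condition 3.1** $\tau\ge8$ and $0<b\le e^{-\tau^2}$.

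**Theorem 3.2** *Under Condition 3.1, the prior (4) is a proper, regular Gaussian scale mixture. For every $Y$ and every $X$ satisfying Condition 2.1, $F$ is strictly convex and conjugate VB has a unique optimum $\widehat q$.*

**Theorem 3.3** *Assume Conditions 2.1, 2.2 and 3.1, and let $\tau\ge8\sqrt{\log(ep/s)}$. With probability at least $1-(p/s)e^{-\tau^2/32}\ge1-s/p$,*
$$\int\|\beta-\beta^0\|^2\,d\widehat q\le\frac{40\,\sigma^2\tau^2s}{\lambda_0^2\,n},\qquad \int\|X(\beta-\beta^0)\|^2\,d\widehat q\le\frac{17\,\sigma^2\tau^2s}{\lambda_0}.$$

**Remark:** Take $\tau=8\sqrt{\log(ep/s)}$, with $s/p\to0$ and $\lambda_0$ fixed. By Markov's inequality, $\widehat q$ contracts at rate $\sigma\sqrt{s\log(p/s)/n}$, which is minimax (Raskutti et al., 2011). The choice $\tau=8\sqrt{\log(ep)}$ needs no knowledge of $s$ and gives $\sigma\sqrt{s\log(ep)/n}$. Both statements are uniform over all $s$-sparse vectors.

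For a sufficiently narrow spike, the exact posterior has the latter rate too.

**Proposition 3.1** *Assume Conditions 2.1 and 2.2, and take $\tau=8\sqrt{\log(ep)}$ and $b=e^{-p-\tau^2}$ in (4). With probability at least $1-1/p$,*
$$\int\|\beta-\beta^0\|^2\,\pi(d\beta\mid X,Y)\le \frac{C\sigma^2s\log(ep)}{\lambda_0^2n}.$$

Our last theorem shows that the natural alternatives fall short, even for an orthogonal design. For a data-dependent distribution $q$, define
$$\mathcal R=\frac n{\sigma^2}\sup_{\|\beta^0\|_0\le s}\mathbb E_{\beta^0}\int\|\beta-\beta^0\|^2\,dq .$$
Its minimax value is $(2+o(1))s\log(p/s)$ (Donoho et al., 1992).

Minimizing the mean-field objective over product distributions with a given mean leaves a function of that mean. Let $\mathcal C$ be the set of i.i.d. priors, scale mixtures or not, for which this function is convex for all data satisfying Condition 2.1.

**Theorem 3.4** *Let $X^TX=nI_p$. Priors may depend on $n$, $p$ and $s$.*

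*(a) Conjugate VB with prior (4), Condition 3.1 and $\tau=8\sqrt{\log(ep/s)}$ has $\mathcal R\le Cs\log(ep/s)$.*

*(b) Conjugate VB with any log-concave regular scale mixture has $\mathcal R\ge\frac12\sqrt{sp}$.*

*(c) Tied VB has $\mathcal R=\infty$ for every scale mixture. More precisely, if $|\beta_j^0|\ge8\sigma/\sqrt n$, every solution that is stationary in $\mu$ satisfies*
$$\mathbb E_{\beta^0}\int(\beta_j-\beta_j^0)^2\,dq\ge\tfrac13\bigl(\sigma^2|\beta_j^0|/n\bigr)^{2/3}.$$

*(d) For mean-field VB, as $p/s\to\infty$,*
$$\inf_{\pi\in\mathcal C}\mathcal R=\bigl(\tfrac14+o(1)\bigr)\,s\log^2(p/s).$$

**Remark:** Part (c) applies to the fixed points of Algorithm 1 of Bai et al. (2020). For one fixed nonzero coefficient, their squared error under $q$ is at least of order $n^{-2/3}$. The numerical comparison of the joint and marginal objectives in that paper uses only their means, so it does not measure the variational spread.

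## 4 IMPLEMENTATION

### 4.1 Updating Equations

Under (4), the conditional mean of the precision is elementary:
$$w(t)=\tau^2W(\tau^2t+b),\qquad W(T)=\frac{\sqrt{1+T}}{T}-\frac2{\tau^2}\log\Bigl(1+\frac1T\Bigr).\tag{5}$$
Alternating exact minimization over $q(\theta)$ and $q(\lambda)$ gives the following scheme.

> **Algorithm 1** Conjugate VB with prior (4).
> 1. Choose any $\gamma^{(0)}\in\mathcal D$, for example $(1,\dots,1)$.
> 2. Compute $m$ and the diagonal of $\Sigma$ from (1).
> 3. For all $j$ in parallel, set $\gamma_j\leftarrow1/w(m_j^2+\Sigma_{jj})$.
> 4. Repeat steps 2 and 3, and return $\mathcal N(m,\Sigma)$.

**Theorem 4.1** *Assume Conditions 2.1 and 3.1. Let $R\ge\max\{1+\|y\|^2,\ \tau^2e^{\tau^2}\}$ be such that $\gamma^{(0)}\in[1/R,R]^p$. The iterates remain in this box and converge to the unique minimizer $\widehat\gamma$ of $F$, with*
$$F(\gamma^{(k)})-F(\widehat\gamma)\le(1-R^{-11})^k\bigl\{F(\gamma^{(0)})-F(\widehat\gamma)\bigr\}.$$

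### 4.2 Computation for Large $p$

With $K=A^TV^{-1}A$, the Woodbury identity gives
$$m=\Gamma A^TV^{-1}y,\qquad\Sigma=\Gamma-\Gamma K\Gamma.\tag{6}$$
An iteration therefore costs $O(n^2p)$ when $p\ge n$.

For $\tau^2\asymp\log p$, the iteration bound is polynomial in $p$ and $\|y\|$, though with a very large exponent that we have not tried to reduce. Since $F$ is convex and its minimizer lies in a known box, one can also use the ellipsoid method (Nemirovski and Yudin, 1983). It reaches accuracy $\delta$ in a number of steps polynomial in $p$ and $\log(R/\delta)$.

## 5 DISCUSSION

A shrinkage prior can give a variational problem that is convex for all data, has closed-form updates, and contracts at the minimax rate. The joint divergence, usually adopted for convenience, achieves here what unrestricted mean-field VB cannot.

We do not claim coverage of credible intervals. As with the Lasso, large coefficients are shrunk by about $\tau$ standard errors. Our constants are conservative, and we report no numerical experiments. It remains open whether convexity can be kept while learning $\sigma$, or while adapting to $s$ at the rate involving $\log(p/s)$.

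# APPENDIX

## A DETAILED PROOFS

**Proof of Theorem 3.1**

i) *Sufficiency.* The term $y^TV^{-1}y$ is convex in $\gamma$, because $V$ is affine in $\gamma$ and positive definite. The Hessian of $\frac12\log\det V$ has entries $-\frac12K_{jk}^2$. We bound it by row sums, as in the analysis of the volumetric barrier (Vaidya, 1996).

Let $B=\Gamma^{1/2}A^TA\Gamma^{1/2}$ and $P=\Gamma^{1/2}K\Gamma^{1/2}=B(I+B)^{-1}$. For $u\in\mathbb R^p$,
$$\sum_{j,k}K_{jk}^2u_ju_k=\sum_{j,k}P_{jk}^2(w_ju_j)(w_ku_k)\le\sum_j(P^2)_{jj}\,w_j^2u_j^2 .$$
The spectral measure of $B$ at the $j$th coordinate vector is a probability measure with mean $B_{jj}\le\gamma_j$. The entry $(P^2)_{jj}$ is the integral of $x^2/(1+x)^2$ against it. The function $\psi$ is increasing and concave, and it dominates $x^2/(1+x)^2$. Jensen's inequality gives $(P^2)_{jj}\le\psi(\gamma_j)$. Since $f''(\gamma_j)=\frac12w_j^2\kappa(w_j)$,
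$$\nabla^2F\succeq\tfrac12\,\mathrm{diag}\bigl(w_j^2\{\kappa(w_j)-\psi(1/w_j)\}\bigr).\tag{7}$$

ii) *Necessity.* Take $y=0$ and restrict $F$ to vectors $(x,\dots,x)$. Fix $\gamma>1/w(0)$.

If $\gamma\ge1$, take $A=I$, so that $F/p=\frac12\log(1+x)+f(x)$. Convexity at $x=\gamma$ gives $\kappa(1/\gamma)\ge\gamma^2/(1+\gamma)^2$.

If $\gamma=n/p<1$ is rational, take unit columns forming a tight frame, so that $AA^T=\gamma^{-1}I_n$. Such frames exist for all $n\le p$ by the Schur–Horn theorem. Now $F/p=\frac\gamma2\log(1+x/\gamma)+f(x)$. Convexity at $x=\gamma$ gives $f''(\gamma)\ge1/(8\gamma)$, that is, $\kappa(1/\gamma)\ge\gamma/4$. Continuity covers irrational $\gamma$. ∎

The next lemma collects the properties of the prior. In it, $w$ and $T>b$ are related by $w=\tau^2W(T)$. We write
$$U=\sqrt{1+T},\qquad \ell=\log(1+1/T),\qquad \eta=2/\tau^2\le1/8,\qquad T_*=e^{-\tau^2/16}.$$

**Lemma A.1** *Under Condition 3.1, the prior (4) is a regular scale mixture, and:*

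1. $\dfrac{7U}{8T}\le W\le\dfrac UT$ *and* $\dfrac{3U}{8T^2}\le-W'\le\dfrac{U^2+1}{2UT^2}$.
2. $\kappa(w)-\psi(1/w)\ge\frac14\min(w,1/w)$.
3. $Z\le\tau^2$ *always,* $Z\ge\tau^2/4$ *if* $T\ge T_*$, *and* $Z\le-1$ *if* $T\le2e^{-\tau^2}$.

*Proof.* The function (4) is bounded and has exponential tails, and differentiating it gives (5). We can write
$$W(T)=\int_0^\infty e^{-Tx}\Bigl(1-\eta\frac{1-e^{-x}}x\Bigr)dx+\frac1{1+\sqrt{1+T}} .$$
The integrand is nonnegative, and the last term is the reciprocal of a Bernstein function. Hence $g'$ is completely monotone, and so is $e^{-g}$. By Bernstein's theorem, $\pi$ is a Gaussian scale mixture. It is regular because $b>0$ and $W(T)\to0$.

i) We have $\ell\le1/(U\sqrt T)\le1/T$ and
$$-W'=\frac{U^2+1}{2UT^2}-\frac\eta{TU^2}.$$
These give part 1.

ii) We have $Z=\tau^2(H-bW^2)$, where
$$H=TW^2-W=\frac U{1+U}-\eta(2U-1)\ell+\eta^2T\ell^2 .$$
Therefore $\kappa=H'/(-W')+2bW\ge H'/(-W')$. Differentiating and using the two bounds on $\ell$,
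$$
\begin{aligned}
H'&=\frac1{2U(1+U)^2}+\eta\Bigl(\frac{2U-1}{TU^2}-\frac\ell U\Bigr)+\eta^2\Bigl(\ell^2-\frac{2\ell}{U^2}\Bigr)\\
&\ge\frac1{2U(1+U)^2}+\eta\,\frac{2U-\sqrt T-1-2\eta}{TU^2}
\ \ge\ \frac1{2U(1+U)^2}+\frac{3\eta}{8TU}.
\end{aligned}
$$
The last step uses $\sqrt T+5/4\le13U/8$, which follows from the Cauchy–Schwarz inequality. By part 1,
$$\kappa\ge\frac{(U-1)^2}{U^2+1}+\frac{3\eta T}{4(U^2+1)},\qquad w\ge\frac{7\tau^2U}{8T}.$$

- If $U\ge5/3$, the first term gives $1/\kappa-1\le2U/(U-1)^2\le8U/T\le w$.
- If $U\le5/3$, then $w>1$, and the second term gives $\kappa w\ge\frac{21}{16}\frac U{U^2+1}\ge\frac12$.

Thus $\kappa\ge1/(1+w)$ when $w\le1$, and $\kappa\ge1/(2w)$ when $w\ge1$. Subtracting $\psi(1/w)$ proves part 2.

iii) Both $H$ and $Z$ increase with $T$, and $H\to1$ as $T\to\infty$. So $Z\le\tau^2$.

At $T=T_*\le e^{-4}$ we have $\eta(2U-1)\ell\le(1+T_*)(\frac18+\eta T_*)<\frac16$ and $bW^2\le2e^{-7\tau^2/8}<\frac1{12}$. Hence $Z\ge\tau^2/4$.

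At $T=2e^{-\tau^2}$ we have $W-1/T=1/(1+U)-\eta\ell\le-1$. Hence $H=TW(W-1/T)\le-7/8$ and $Z\le-1$. ∎

**Proof of Theorem 3.2**

By (7) and Lemma A.1,
$$\nabla^2F\succeq\tfrac18\,\mathrm{diag}\bigl(\min(w_j^3,w_j)\bigr)\succ0.\tag{8}$$
The proof of Theorem 4.1 shows that $F$ has a stationary point in $\mathcal D$. This is its unique minimizer. By the reduction in Appendix B, it determines the unique minimizer of $\Omega$. ∎

The next lemma is a known consequence of Maurey's sampling argument (Oliveira, 2016; Lecué and Mendelson, 2017).

**Lemma A.2** *Under Conditions 2.1 and 2.2, every $u\in\mathbb R^p$ satisfies*
$$\lambda_0\|u\|^2\le\|Au\|^2+\frac{\|u\|_1^2}{\bar p-1},\tag{9}$$
$$3\tau\sqrt s\,\|u\|\le\frac14\|Au\|^2+\frac\tau8\|u\|_1+\frac{9\tau^2s}{\lambda_0}.\tag{10}$$

*Proof.* For $u\ne0$, draw an index $J$ with probabilities $|u_j|/\|u\|_1$. Let $\bar u$ be the average of $\bar p$ independent copies of $\|u\|_1\mathrm{sign}(u_J)e_J$. It has at most $\bar p$ nonzero entries, so
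$$\lambda_0\|u\|^2\le\lambda_0\mathbb E\|\bar u\|^2\le\mathbb E\|A\bar u\|^2\le\|Au\|^2+\|u\|_1^2/\bar p .$$
This proves (9). Taking square roots and using the bound on $\bar p$,
$$3\tau\sqrt s\|u\|\le3\tau\sqrt{s/\lambda_0}\,\|Au\|+\tfrac\tau8\|u\|_1 .$$
Now (10) follows from $ab\le a^2/4+b^2$. ∎

**Proof of Theorem 3.3**

Evaluate all quantities at $\widehat\gamma$. Let $r=A^T(y-Am)$ and $T_j=\tau^2(m_j^2+\Sigma_{jj})+b$. The gradient formula (14) in Appendix B gives
$$w_j=\tau^2W(T_j),\qquad r_j=w_jm_j,\qquad r_j^2=Z(w_j)+K_{jj}.$$
Since $V\succeq I$, we have $0\le K_{jj}\le1$. By Lemma A.1,
$$|r_j|\le\tfrac32\tau\ \text{ for all }j,\qquad |r_j|\ge\tfrac12\tau\ \text{ if }T_j\ge T_*.\tag{11}$$
If $T_j<T_*$, then $\tau|m_j|\le\sqrt{T_*}$ and $\gamma_j\le T_*$. In either case,
$$r_jm_j\ge\tfrac\tau2|m_j|-\tfrac12\sqrt{T_*}.$$
The choice of $\tau$ gives $pT_*\le p\sqrt{T_*}\le s$.

i) *The mean.* These relations allow a Lasso-type argument (Bickel et al., 2009), with the noise thresholded as in Sun and Zhang (2013). Let
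$$\zeta^2=\sum_j\bigl(|A_j^T\epsilon|-\tau/4\bigr)_+^2 .$$
For $N\sim\mathcal N(0,1)$ and $a\ge0$, we have $\mathbb E(|N|-a)_+^2\le e^{-a^2/2}$. Thus $\mathbb E\zeta^2\le pe^{-\tau^2/32}$, and $\zeta^2\le s$ with the stated probability. We work on this event.

Put $\Delta=m-\theta^0$. Then
$$\epsilon^TA\Delta\le\tfrac\tau4\|\Delta\|_1+\sqrt s\,\|\Delta\|,$$
$$r^T\Delta\ge\tfrac\tau2\|\Delta_{\xi^c}\|_1-\tfrac32\tau\|\Delta_\xi\|_1-s\ \ge\ \tfrac\tau2\|\Delta\|_1-2\tau\sqrt s\,\|\Delta\|-s .$$
Since $\|A\Delta\|^2=\epsilon^TA\Delta-r^T\Delta$, we obtain
$$\|A\Delta\|^2+\tfrac\tau4\|\Delta\|_1\le3\tau\sqrt s\,\|\Delta\|+s .$$
By (10), $\frac34\|A\Delta\|^2+\frac\tau8\|\Delta\|_1\le10\tau^2s/\lambda_0$. Together with (9), this gives
$$\|A\Delta\|^2\le\frac{14\tau^2s}{\lambda_0},\qquad\|\Delta\|_1\le\frac{80\tau s}{\lambda_0},\qquad\|\Delta\|^2\le\frac{26\tau^2s}{\lambda_0^2}.\tag{12}$$

ii) *The covariance.* If $T_j\ge T_*$, then $\gamma_j=|m_j|/|r_j|\le2|m_j|/\tau$. Hence
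$$\sum_{j\notin\xi}\gamma_j\le\frac2\tau\|\Delta\|_1+pT_*\le\frac{161s}{\lambda_0}.$$
Let $u\sim\mathcal N(0,\Sigma)$. By (1) and (6),
$$\mathbb E\|Au\|^2=\sum_j(1-w_j\Sigma_{jj})=\sum_j\gamma_jK_{jj}\le\sum_j\min(1,\gamma_j)\le\frac{162s}{\lambda_0}.$$
Since $\Sigma\preceq\Gamma$, both $\mathbb E\|u_{\xi^c}\|^2$ and $\mathbb E\|A_{\xi^c}u_{\xi^c}\|^2$ are at most $161s/\lambda_0$. Condition 2.2 then gives
$$\lambda_0\mathbb E\|u_\xi\|^2\le2\mathbb E\|Au\|^2+2\mathbb E\|A_{\xi^c}u_{\xi^c}\|^2\le646s/\lambda_0 .$$
Thus $\mathrm{tr}\,\Sigma\le807s/\lambda_0^2$. Add these bounds to (12), use $\tau^2\ge64$, and return to the scale of $\beta$. ∎

**Proof of Proposition 3.1**

We follow the approach of Castillo et al. (2015). Let $v(x)=\tau|x|-\eta\log(1+\tau|x|)$. This function is $\tau$-Lipschitz and at least $7\tau|x|/8$. From (4) and $\log(1/b)\asymp p$, up to absolute constants,
$$\pi(x)\asymp\frac\tau p\bigl\{1+(\tau^2x^2+b)^{-1/2}\bigr\}e^{-v(x)} .$$
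Integrating gives, for every $a\in\mathbb R$,
$$\int e^{\tau|x|/2}\pi(x)\,dx\le1+\frac Cp,\qquad\int e^{-2\tau|x-a|}\pi(x)\,dx\le Ce^{-v(a)}.\tag{13}$$
In particular, the prior variance is at most $C/p$.

Write $\Delta=\theta-\theta^0$ and $\mathcal L=\exp(\epsilon^TA\Delta-\frac12\|A\Delta\|^2)$. Let $Q$ be the product distribution whose factors are $\pi$ off $\xi$ and uniform on $[\theta_j^0-1/\tau,\theta_j^0+1/\tau]$ on $\xi$. Since $\mathbb E_Q\Delta=0$, Jensen's inequality gives
$$\log\int\mathcal L\,d\pi\ge-\tfrac12\mathbb E_Q\|A\Delta\|^2-\mathrm{KL}(Q\|\pi)\ge-\sum_{j\in\xi}v(\theta_j^0)-Cs\log(ep).$$

With probability at least $1-1/p$, we have $\|A^T\epsilon\|_\infty\le\tau/4$. Put $D=\frac14\|A\Delta\|^2+\frac\tau8\|\Delta\|_1$. On this event, (10) yields
$$D+\log\mathcal L\le\frac{9\tau^2s}{\lambda_0}+\frac\tau2\|\Delta_{\xi^c}\|_1-2\tau\|\Delta_\xi\|_1 .$$
Integrate the exponential of this bound using (13), and divide by $\int\mathcal L\,d\pi$. The terms $v(\theta_j^0)$ cancel. So the posterior mean of $e^D$ is at most $e^{B_0}$, where $B_0=C\tau^2s/\lambda_0\ge1$. The posterior means of $D$ and $D^2$ are then at most $B_0$ and $CB_0^2$, and (9) completes the proof. ∎

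## B IMPLEMENTATION

**Derivation of (2).** Fix $q(\theta)$ and let $t_j=\mathbb E_q\theta_j^2$. The unique optimal $q(\lambda)$ is the product of the laws proportional to $\lambda^{1/2}e^{-\lambda t_j/2}\nu(d\lambda)$, whose means are $w(t_j)$. We may therefore restrict $q(\lambda)$ to this family, indexed by $\gamma\in\mathcal D$.

Write $\phi(\gamma_j)=t(1/\gamma_j)$, an increasing function. For such $q(\lambda)$ and any $q(\theta)$,
$$\Omega=\mathbb E_q\Bigl[\tfrac12\|y-A\theta\|^2+\log q(\theta)\Bigr]+\sum_j\Bigl[g(\phi(\gamma_j))+\frac{\mathbb E_q\theta_j^2-\phi(\gamma_j)}{2\gamma_j}\Bigr].$$
The unique minimizer in $q(\theta)$ is (1). Evaluating the Gaussian integral gives (2) up to a constant, with
$$f(\gamma)=g(\phi(\gamma))-\frac{\phi(\gamma)}{2\gamma}-\frac12\log\gamma .$$
Since $2g'(\phi(\gamma))=1/\gamma$, we have $f'(\gamma)=\frac12Z(1/\gamma)$.

By (6), $r=A^T(y-Am)=A^TV^{-1}y$, $r_j=w_jm_j$ and $K_{jj}=w_j-w_j^2\Sigma_{jj}$. Therefore
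$$\partial_jF=\tfrac12\bigl\{Z(w_j)+K_{jj}-r_j^2\bigr\}=\frac{\phi(\gamma_j)-m_j^2-\Sigma_{jj}}{2\gamma_j^2}.\tag{14}$$

**Proof of Theorem 4.1**

One iteration maps $\gamma$ to $\gamma^+$, where $\phi(\gamma_j^+)=t_j:=m_j^2+\Sigma_{jj}$. Suppose $\gamma\in\mathcal D\cap[1/R,R]^p$.

i) *The box is invariant.* The vector $m$ minimizes $\|y-Am\|^2+\sum_jw_jm_j^2$, so $m_j^2\le\gamma_j\|y\|^2$. Also $\Sigma_{jj}\le\gamma_j$, and hence $t_j\le R^2$. Part 1 of Lemma A.1 gives $\gamma_j^+\le8(\tau R+1)/(7\tau^2)\le R$.

For the lower bound, let $x=1/R$. We have
$$t_j\ge\Sigma_{jj}\ge\frac1{1+w_j}\ge\frac x{1+x}.$$
If $x\le1/w(0)$, then $\gamma_j^+>x$ automatically. Otherwise, part 1 of Lemma A.1 shows that the precision $1/x\ge\tau^2e^{\tau^2}$ corresponds to $T\le2e^{-\tau^2}$. Part 3 then gives
$$\phi(x)=x+x^2Z(1/x)\le x-x^2\le t_j,$$
so again $\gamma_j^+\ge x$. Since $t_j\ge1/(1+R)$, the iterates stay in a compact subset of $\mathcal D$.

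ii) *Each iteration decreases $F$.* On the box, Lemma A.1 gives $U\le1+\tau^2R$ and
$$\phi'=\frac{W^2}{-W'}\le3U\le R^2/4 .$$
Updating $q(\lambda)$ with $q(\theta)$ fixed lowers $\Omega$ by the sum of integrals below. The next update of $q(\theta)$ cannot raise it. Hence, by (14),
$$F(\gamma)-F(\gamma^+)\ge\sum_j\int_{\gamma_j^+}^{\gamma_j}\frac{\phi(x)-t_j}{2x^2}\,dx\ge\sum_j\frac{(\phi(\gamma_j)-t_j)^2}{R^4}\ge\frac{4\|\nabla F(\gamma)\|^2}{R^8}.$$
It follows that $\nabla F(\gamma^{(k)})\to0$. Every limit point is stationary, and by (8) it is the unique minimizer $\widehat\gamma$.

By (8), $F$ is $1/(8R^3)$-strongly convex on the part of the box lying in $\mathcal D$. So $\|\nabla F(\gamma)\|^2\ge\{F(\gamma)-F(\widehat\gamma)\}/(4R^3)$, which gives the stated rate. ∎

## C COMPARISON OF THE JOINT AND MARGINAL OBJECTIVES

**Proof of Theorem 3.4**

The problem separates into coordinates, with observations $z=A_j^Ty\sim\mathcal N(\theta_j^0,1)$. Let $\varrho(a)=\mathbb E\int(\theta_j-a)^2dq$ be the risk in one coordinate when $\theta_j^0=a$. Then
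$$\max\bigl\{p\varrho(0),\ s\sup_a\varrho(a)\bigr\}\le\mathcal R\le p\varrho(0)+s\sup_a\varrho(a).\tag{15}$$
For conjugate VB, dropping the index $j$, we have $m=z/(1+w)$, $\Sigma=1/(1+w)$ and $w=w(t)$, where $t=m^2+\Sigma$.

**(a)** By (11), $|z-m|\le3\tau/2$, so $\varrho(a)\le C\tau^2$ for all $a$. If $|z|<\tau/2$, then $|z-m|<\tau/2$, and (11) forces $t\le T_*$. Otherwise $t\le z^2+1$. Therefore $\varrho(0)\le Ce^{-\tau^2/16}\le Cs/p$, and (15) applies.

**(b)** If $\varrho(0)>1/2$, then $\mathcal R\ge p/2\ge\frac12\sqrt{sp}$. Otherwise some observation gives $t=t_0\le\varrho(0)\le1/2$. Since $1+w(t_0)\ge1/t_0$,
$$w(t_0)^2t_0\ge\frac1{4\varrho(0)} .$$
By log-concavity, $w(t)^2t$ is nondecreasing.

For large $z$, either $z-m\ge z/2$, or $m>z/2$. In the latter case $t\ge t_0$ and
$$(z-m)^2=w(t)^2t\,\frac{m^2}{m^2+\Sigma}\ge\frac{1-o(1)}{4\varrho(0)} .$$
The bias at $a$ has magnitude $|\mathbb E(z-m)|$, and $z-m\ge\min(z,0)$. Letting $a\to\infty$, Fatou's lemma gives $\sup_a\varrho(a)\ge1/(4\varrho(0))$. Now use (15).

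**(c)** Stationarity in $\mu$ gives $\mu=z/(1+\mathbb E_q\lambda)$. By Jensen's inequality,
$$\mathrm{Var}_q\,\theta=\mathbb E_q\lambda^{-1}\ge\frac1{\mathbb E_q\lambda}=\frac\mu{z-\mu}.$$
By symmetry take $\theta^0=a^3$ with $a\ge2$. The event $|z-a^3|\le1$ has probability greater than $2/3$. On it, either $|\mu-a^3|\ge a$, or else $\mu\ge\frac34a^3$ and $0<z-\mu\le\frac32a$. In both cases $\int(\theta-a^3)^2dq\ge a^2/2$. Hence $\varrho(a^3)\ge a^2/3$, and rescaling gives the claim.

**(d)** i) *The class $\mathcal C$.* For $d>0$, let $\mathcal K_d(z)=\log\int e^{z\theta-d\theta^2/2}\pi(d\theta)$. The mean-field objective at mean $m$ is (Mukherjee and Sen, 2022)
$$\tfrac12\|y-Am\|^2+\sum_j\rho_{\|A_j\|^2}(m_j),\qquad\rho_d(x)=\mathcal K_d^*(x)-dx^2/2,$$
where $*$ denotes the convex conjugate. A zero column contributes a convex term.

The function $\rho_d$ is convex exactly when $\mathcal K_d''\le1/d$, that is, when $\pi*\mathcal N(0,1/d)$ is log-concave (compare Gribonval, 2011; Tan et al., 2026). Convolution preserves log-concavity, so the case $d=1$ implies all $d\le1$.

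Conversely, take two identical unit columns. Convexity of the objective makes $\rho_1(x+u)+\rho_1(x-u)$ convex in $u$. This function is even, so it is minimal at $u=0$. Hence $\rho_1$ is midpoint convex, and by continuity it is convex. Writing $\mathcal K=\mathcal K_1$, we conclude that
$$\mathcal C=\{\pi:\mathcal K''\le1\}.$$
For an orthogonal design, the mean-field optimum is the exact posterior $\pi_z$. Its mean is $\mathcal K'(z)$ and its variance is $\mathcal K''(z)$.

ii) *Lower bound.* Let $L=\log(p/s)$ and $\pi\in\mathcal C$. We may assume $\mathcal R\le sL^2$. By (15), there is $z_0\in[-1,1]$ with
$$\int\theta^2d\pi_{z_0}\le\delta:=2L^2e^{-L}.$$
Fix $h'>h>2$ and put $z_1=z_0+L/h'$. For $z\in[z_0,z_1]$, convexity gives $\mathcal K(z)-\mathcal K(z_0)\ge-L\sqrt\delta$. Therefore, uniformly on this interval,
$$\int_{\theta\le h}\theta^2d\pi_z\le\delta\exp\bigl(hL/h'+L\sqrt\delta\bigr)\to0 .$$

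Suppose $\pi_z(\theta>h)=1/2$ at some such $z$. Then the conditional means below and above $h$ differ by at least $h-o(1)$. This gives $\mathcal K''(z)\ge(h-o(1))^2/4>1$, a contradiction. Since $\pi_{z_0}(\theta>h)\to0$, continuity yields $\pi_{z_1}(\theta>h)<1/2$.

Chebyshev's inequality now gives $\mathcal K'(z_1)\le h+2$. The function $z-\mathcal K'(z)$ is nondecreasing, so it is at least $L/h'-h-3$ for all $z\ge z_1$. Its expectation is the downward bias of the posterior mean. Letting $a\to\infty$,
$$\sup_a\varrho(a)\ge(L/h'-h-3)^2 .$$
Apply (15), and let $h'\downarrow2$ after $L\to\infty$.

iii) *Upper bound.* Fix $h\in(0,2)$ and set $\alpha=L/h$. We use a slab that vanishes near zero, in the spirit of nonlocal priors (Johnson and Rossell, 2012):
$$\pi(d\theta)\propto\delta_0(d\theta)+c\,e^{-\alpha|\theta|}\mathbf 1\{|\theta|\ge h\}\,d\theta .$$
The constant $c=c(h)$ is chosen below. To show that $\pi\in\mathcal C$ for large $L$, it suffices by symmetry to consider $z\ge0$.

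Put $x=z-\alpha$. The positive part of $\pi_z$ has unnormalized mass
$$M(x)=c\int_h^\infty e^{x\theta-\theta^2/2}d\theta .$$
Let $\mu(x)$ and $v(x)$ be its mean and variance, which do not depend on $c$. Integration by parts gives
$$M(1-v)=c\,e^{xh-h^2/2}(\mu-h).\tag{16}$$
Uniformly in $z\ge0$, the rest of $\pi_z$ has unnormalized mass $1+o(1)$, mean $o(1)$ and variance $v_0=o(1)$.

Let $\omega\ge M/2$ be the ratio of the two masses, and let $d=\mu+o(1)$ be the difference of the two means. By the variance formula for a mixture, $\mathcal K''(z)\le1$ is equivalent to
$$\omega d^2\le(1+\omega)\{1-v_0+\omega(1-v)\}.$$
This holds if either
$$d\le\sqrt{1-v_0}+\sqrt{1-v}\qquad\text{or}\qquad d^2\le\omega(1-v).$$

As $x\to-\infty$, we have $\mu\to h<2$ and $v\to0$. So there is $x_0=x_0(h)$ such that the first inequality holds for all $x\le x_0$ once $L$ is large. On $[x_0,\infty)$, $\mu-h$ is bounded away from zero, and $\mu$ grows at most linearly because $\mu'=v\le1$. By (16), a large enough $c=c(h)$ ensures $(\mu+1)^2\le M(1-v)/2$ there. This gives the second inequality, so $\pi\in\mathcal C$.

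It remains to bound the risk. The total unnormalized mass of $\pi_z$ is at least one, and $\mathbb Ee^{z\theta-\theta^2/2}=1$ for $z\sim\mathcal N(0,1)$. Hence
$$\varrho(0)\le c\int_{|\theta|\ge h}\theta^2e^{-\alpha|\theta|}d\theta=O(e^{-\alpha h})=O(s/p).$$
The function $z-\mathcal K'(z)$ is odd and nondecreasing, and it tends to $\alpha$ as $z\to\infty$. Thus $\varrho(a)\le1+(\alpha+1)^2$ for every $a$. By (15), $\mathcal R\le(h^{-2}+o(1))sL^2$. Letting $h\uparrow2$ completes the proof. ∎
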